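\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\lb}{\overline\lambda}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The critical point nearest to an equilibrium configuration
of a high-dimensional Gaussian field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Gaussian field on $\R^N$ with a Gaussian correlation function we prove
that, as $N\to\infty$, the critical point nearest to an equilibrium
configuration is a strict local minimum at every temperature below the
mode-coupling temperature $T_d$, and a saddle with an index of order $N$ at
every temperature above it. The fraction of unstable directions vanishes
continuously at $T_d$. These statements concern exact zeros of the gradient and
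hold with probability tending to one. For mixtures of Gaussian correlation
functions, with lengths in a compact range, we determine the nearest critical
point below an explicit temperature $T_g$ at which its spectral gap closes.
One has $T_g<T_d$ unless the mixture contains a single length.
\end{abstract}
\maketitle

The critical points of a random energy landscape are studied largely for what
they may reveal about the glass transition. In simulations of glass formers one
equilibrates the liquid and looks for a critical point close to the resulting
configuration. Its index is reported to extrapolate to zero at the
mode-coupling temperature \cite{num}, and this has led to a geometric picture
in which the transition is a passage from saddles to minima. The picture is
disputed, in part because most of the points found are not true zeros of the
gradient \cite{DW}. For Gaussian fields, Fyodorov \cite{F} computed the mean
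number of critical points, and Bray and Dean \cite{BD} resolved it by energy
and index. They noted that a search started from equilibrium need not sample
the flat measure used in such counts. For the spherical $p$-spin model,
Cavagna, Giardina and Parisi \cite{CGP} predicted, by a non-rigorous counting
argument, that the closest saddles turn into minima at the dynamical
transition. Replica calculations also describe the neighbours of a given
minimum \cite{near}, and at sufficiently low temperature the Gibbs measure is
known to concentrate around the deepest minima \cite{Sub17}. We know of no
model in which the geometric transition itself has been proved. This Letter
gives a proof for the Gaussian field with a single correlation length.

Let $\phi_0$ be a centred Gaussian field on $\R^N$ with
\begin{equation}
\E\,\phi_0(x)\phi_0(x')=Nf\Big(\frac{|x-x'|^2}{2N}\Big),\qquad
f(t)=\int e^{-st}\,\nu(ds),
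\end{equation}
where $\nu\ne0$ is a finite measure with compact support in $(0,\infty)$. We
choose the units of length and energy so that $-f'(0)=f''(0)=1$. The parameter
$Q^*$ of Ref.~\cite{BD} is then $f(0)-1\ge0$, and it vanishes only for
$f(t)=e^{-t}$. Since $|f'|$ is log-convex, we have $f''\le|f'|$ and
$|f'(t)|\ge1-t$.

Draw a point from the Boltzmann measure at temperature $T=1/\beta$ in a large
box, take it as the origin, and let the box grow at fixed $N$. By the ergodic
theorem, the field seen from this point has the law of $\phi_0$ reweighted by
$e^{-\beta\phi_0(0)}$. By the Cameron--Martin formula this is the law of
\begin{equation}
\phi(x)=\phi_0(x)-\beta Nf(q/2),\qquad q=q(x)=|x|^2/N .
\end{equation}
We write $x_*$ for a critical point of $\phi$ nearest to the origin. At any
point $x$, let $\epsilon=\phi/N$ be the energy density, $H$ the Hessian,
$\lb={\rm Tr}H/N$ its mean eigenvalue, $\lambda_{\min}$ its lowest eigenvalue
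and $N\alpha$ its index. With $\rho_{sc}$ the semicircle density on $[-2,2]$,
the index law of Ref.~\cite{BD} is $\alpha=A(\lb)$, where
\begin{equation}
A(u)=\int_{-\infty}^{-u}\rho_{sc}(s)\,ds,\qquad
A(2-a)\sim\frac{2}{3\pi}a^{3/2}\quad(a\downarrow0).
\end{equation}

Two temperatures will appear:
\begin{equation}
T_d^2=\max_{t>0}\,t|f'(t)|,\qquad T_g=|f'(1/2)| .
\end{equation}
The first is the mode-coupling temperature. It is the highest temperature at
which the equation $\beta^2\Delta|f'(\Delta)|=1$, for a plateau $2N\Delta$ of
the mean square displacement, has a root \cite{dyn}. We use only its
definition. The Cauchy--Schwarz inequality gives
$T_d^2\ge f'(0)f'(1)\ge f'(1/2)^2$, and the second inequality is strict unless
$\nu$ is a single atom. Hence $T_g<T_d$ if $Q^*>0$, while $T_g=T_d=e^{-1/2}$
if $Q^*=0$.

In all that follows $f$ and $T$ are fixed and $N\to\infty$. ``With high
probability'' means with probability tending to one, and $c,C$ are positive
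constants independent of $N$. We put $\mu=\mu(q)=\beta|f'(q/2)|$.

\stm{Theorem 1} {\it Let $T<T_g$, and let $q_*$ be the unique root of
$q\mu(q)^2=1$ in $(0,1)$. With high probability $x_*$ is a strict local
minimum. At $x_*$, in probability,
\[
q\to q_*,\qquad \epsilon\to-\beta f(q_*/2)-\sqrt{q_*},\qquad
\lambda_{\min}\to q_*^{1/2}+q_*^{-1/2}-2 .
\]
As $T\uparrow T_g$, $q_*$ tends to $1$ and the gap closes.}

\medskip
For $T>T_d$ put $\eta=1-T_d/T\in(0,1]$, and define
\begin{equation}
L(g)=10\ln\Big(1+\frac25g^{2/5}\Big),\qquad y_\eta=\frac72\,\eta^{1/5},\qquad
a(y)=e^{-y/2}\Big[\eta-\frac34\Big(\frac{2y}7\Big)^5\Big].
\end{equation}
The function $a$ is positive and decreasing on $[0,y_\eta]$. Moreover
$L(\eta)<y_\eta$, because $p^{-1}\ln(1+\frac25p^2)$ increases on $(0,1]$ and
$L(1)<3.4$.

\stm{Theorem 2} {\it Let $f(t)=e^{-t}$ and $T_d<T\le\infty$. With high
probability there is no local minimum with $q\le1+y_\eta$, whereas at $x_*$
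\[
1-o(1)\le q\le1+L(\eta)+o(1),\qquad
\alpha=A(-\epsilon)+o(1)\ge A\big(2-a(L(\eta))\big)-o(1).
\]
In particular the index of $x_*$ is of order $N$. Furthermore
$\alpha\le A(2-18\eta^{2/5})+o(1)$. As $T\downarrow T_d$, the lower bound on
$\alpha$ is asymptotic to $\frac{2}{3\pi}\eta^{3/2}$ and the upper bound is
$O(\eta^{3/5})$.}

\medskip
Theorem 1 follows from a first moment and known ground state energies, much as
in the theory of topological trivialization \cite{F,BCNS}. Theorem 2 requires
more, since a mean count cannot show that a saddle exists. We first produce a
point where the gradient is small, using the curvature of $|\nabla\phi|^2$.
This is a variational form of the Hessian descent of Subag and of Montanari and
Subag \cite{desc}. We then turn it into an exact zero, using the Taylor terms
of very high degree as a source of almost independent trials.

We start with the mean count. Let $\Phi(u)=\int\ln|u+s|\,\rho_{sc}(s)ds$. It
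equals $u^2/4-1/2$ for $|u|\le2$ and is smaller than this otherwise, with
$\Phi(w+1/w)=\ln w+1/(2w^2)$ for $w\ge1$. Define
\begin{equation}
S(q,u)=\frac12\ln q+\frac12-\frac{q\mu^2}{2}-\frac{(u-\mu)^2}{2}+\Phi(u).
\end{equation}
A GOE matrix will always have entries of variance $(1+\delta_{ij})/N$.

\stm{Lemma 1} {\it Let $K\subset[0,R]\times\R$ be closed. The expected number
of critical points with $(q,\lb)\in K$ is at most $\exp N(\sup_KS+o(1))$.
Suppose also that $\theta=\beta qf''(q/2)\le1$ on $K$. Then the exponent is
lowered by some $c_\delta>0$, independent of $K$, if we count only the points
that violate one of
\begin{equation}
|\epsilon+\beta f(q/2)+\lb-\mu|\le\delta,\qquad
|\lambda_{\min}-\lb+2|\le\delta. \label{typ}
\end{equation}}

\pf{Proof} At a fixed $x$ the gradient has mean $\mu x$ and identity
covariance, and it is independent of $(H,\epsilon)$. The covariances of $\phi$
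and $H$ give the representation
\[
H=W+(\mu+\xi)I-\theta\,xx^T/|x|^2,\qquad \epsilon=-\beta f(q/2)-\xi+\xi' .
\]
Here $W$ is a GOE matrix, $\xi$ and $\xi'$ are centred normal with variances
$1/N$ and $Q^*/N$, and the three are independent. In the Kac--Rice formula, the
volume element and the density of the gradient at zero give the first three
terms of $S$. The density of $u=\mu+\xi$ gives the fourth.

For the determinant, bound $\ln|s|$ by the Lipschitz function
$\frac12\ln(s^2+\gamma^2)$, apply Gaussian concentration to its trace, and let
$\gamma\to0$ after $N\to\infty$. This gives
$\E(\det H^2\mid\xi)\le e^{2N(\Phi(u)+o(1))}$, uniformly in $u$. By the
Cauchy--Schwarz inequality, restricting $(W,\xi')$ to an event multiplies the
resulting bound by the square root of its probability. The event
$|{\rm Tr}W|>N^{3/4}$ has probability at most $2e^{-N^{3/2}/4}$, so we may
identify $\lb$ with $u$. For $0\le\theta\le1$ the lowest eigenvalue of
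$W-\theta xx^T/|x|^2$ tends to $-2$ \cite{FP}. By concentration, a violation of
(\ref{typ}) therefore has exponentially small probability. \eop

The function $S$ is strictly concave in $u$, and the values of $\Phi$ give
\begin{eqnarray}
S(q,u)&\le&\tfrac12\big[\ln q+\mu^2(1-q)\big]-\tfrac14(u-2\mu)^2,\label{S1}\\
\max_uS(q,u)&=&\tfrac12(\ln z+1-z),\quad z=q\mu^2,\qquad\text{if }\mu\ge1.
\label{S2}
\end{eqnarray}
The maximum in (\ref{S2}) is attained at $u=\mu+1/\mu$. Since $f''\le|f'|$, the
function $z(q)$ is strictly increasing on $[0,1]$, with $z(1)=(T_g/T)^2$.

We also need two facts about the field in a ball $q\le R$. First, for every
$K$ there is a $C$ such that, outside an event of probability $e^{-KN}$,
\begin{equation}
\|\nabla^j\phi(x)\|\le CN^{1-j/2}\qquad(q\le R,\ 0\le j\le4)\label{reg}
\end{equation}
in operator norm. Indeed, for unit vectors $v$ the process
$N^{(j-1)/2}\partial_v^j\phi_0(x)$ has bounded variance, and its canonical
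metric is at most $C(|x-x'|/\sqrt N+|v-v'|)$. The Dudley and Borell
inequalities give (\ref{reg}) for $\phi_0$, and the mean of $\phi$ obeys it too.

Second, on the sphere $|x|^2=Nq$ the field $\phi_0$ is a spherical spin glass
whose covariance at overlap $r$ is $Nf(q-qr)$. The linear term acts as an
external field and the constant term is negligible. The zero-temperature
Crisanti--Sommers formula \cite{GS}, written in the variable $t=q-qr$, states
that the maximum of $\pm\phi_0/N$ on this sphere converges in probability to
\begin{equation}
G(q)=\inf_\chi\frac12\Big\{\int_0^q\Big(f''\chi+\frac1\chi\Big)dt
+|f'(q)|\,\chi(q)\Big\}.\label{CS}
\end{equation}
The infimum is over positive, concave, nondecreasing functions on $[0,q]$. By
(\ref{reg}) the convergence is uniform for $q\le R$.

For $q\le1$ we have $G(q)=\sqrt q$. This value is attained at $\chi=\sqrt q$.
Conversely, the bound $1/\chi\ge2/\sqrt q-\chi/q$ and an integration by parts
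show that the braces are at least
$2\sqrt q+\int_0^q(|f'|-1+t/q)\chi'\,dt\ge2\sqrt q$. The minimum of $\epsilon$
on the sphere $q=r^2\le1$ therefore tends to
\begin{equation}
E(r)=-\beta f(r^2/2)-r,\qquad\text{with}\quad E'(r)=\sqrt{z(r^2)}-1.\label{E}
\end{equation}

\pf{Proof of Theorem 1} The root $q_*$ exists, is unique and tends to $1$ at
$T_g$, by the monotonicity of $z$. By (\ref{E}), $E$ increases strictly between
$\sqrt{q_*}$ and $1$. For small $\gamma>0$ the minimum of $\phi$ over
$q\le q_*+\gamma$ is therefore interior, with high probability, and so
$q(x_*)\le q_*+\gamma$.

For $q\le q_*$ we have $\mu\ge q_*^{-1/2}>1$. By (\ref{S2}), $S\le0$ in this
range, with equality only at $q=q_*$, $u=u_*:=q_*^{1/2}+q_*^{-1/2}$. Given
$\delta$, take $\gamma$ so small that for $q\le q_*+\gamma$ we have
$S<c_\delta/2$ everywhere, $S<0$ outside the $\delta$-neighbourhood of
$(q_*,u_*)$, and $\theta\le\sqrt{qz}\le1$. By Lemma 1 and Markov's inequality,
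with high probability every critical point with $q\le q_*+\gamma$ lies in that
neighbourhood and satisfies (\ref{typ}). Now let $\delta\to0$. \eop

From here on $f(t)=e^{-t}$ and $T>T_d$. At $q=1+y$ we then have
$\beta f(q/2)=\mu=(1-\eta)e^{-y/2}$. Let $\cal B$ be the ball $q\le1+y_\eta$.
We first show that the threshold energy $\epsilon_c=-2$ of Ref.~\cite{BD} is
not reached in $\cal B$.

\stm{Lemma 2} {\it For $0\le y\le y_\eta$, with high probability
$|\epsilon|\le2-a(y)+o(1)$ throughout the ball $q\le1+y$.}

\pf{Proof} We must bound $\mu(q)+G(q)$. For $q\le1$ this equals $-E(\sqrt q)$,
which increases to $2-\eta$ because $z<1$. For $q=1+y$, take $\chi$ in
(\ref{CS}) to be the chord of $e^{t/2}$ on $[0,y]$, and the constant $e^{y/2}$
on $[y,1+y]$. On $[0,y]$, convexity and Hoeffding's lemma give
$0\le\ln\chi-t/2\le y^2/32$. Hence
$G\le e^{-y/2}+2(1-e^{-y/2})\cosh(y^2/32)$, that is,
\[
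\mu+G\le2-e^{-y/2}\big[\eta-J(y)\big],\qquad
J(y)=2(e^{y/2}-1)\big(\cosh(y^2/32)-1\big).
\]
The series of $J$ has nonnegative coefficients and starts at $y^5$, and
$J(7/2)=0.705\ldots<3/4$. So $J(y)\le\frac34(2y/7)^5$ for $y\le7/2$. The lemma
follows since $a$ is decreasing. \eop

To locate small gradients we put $g=|\nabla\phi|/\sqrt N$ and
$M=\frac12\nabla^2|\nabla\phi|^2$. Define $W(x)=H+\epsilon I$ and, for a unit
vector $e$, $W_e(x)=\sqrt N\partial_eW(x)$. Taking $e$ along $\nabla\phi(x)$
gives the identity
\begin{equation}
M=H^2+g\sqrt N\partial_eH=(W-\epsilon I)^2+gW_e-g^2I.\label{M}
\end{equation}
About any fixed point $m$ the field can be expanded as
\begin{equation}
\phi_0(m+\sqrt N\zeta)=\sqrt N\,e^{-|\zeta|^2/2}\sum_{n\ge0}F_n(\zeta),\qquad
\E F_n(\zeta)F_n(\zeta')=(\zeta\cdot\zeta')^n/n!,\label{fock}
\end{equation}
with independent homogeneous Gaussian polynomials $F_n$. Reading off $F_2$ and
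$F_3$ shows that, for $\beta=0$ and fixed $x$ and $e$, the matrix $W$ and the
compression of $W_e$ to $e^\perp$ are independent GOE matrices. The stiffness
of the semicircle emphasized in Ref.~\cite{BD} lets us use this at all points
at once. Put
\[
\kappa(g)=\tfrac12g^2+\tfrac54g^{8/5}=2g/L'(g),\qquad \tau=N^{-1/5}.
\]

\stm{Lemma 3} {\it Fix $\delta,\delta'>0$. With high probability the following
hold for all $x\in\cal B$.

(a) $\lb=-\epsilon+o(1)$ and $\alpha=A(-\epsilon)+o(1)$.

(b) If $g\ge\delta$, then $M$ has at least two eigenvalues below
$-\kappa(g)+\delta'$.

(c) For every $s\in[\tau,1]$, $H$ has at most $CsN$ eigenvalues in $[-s,s]$.
For every unit vector $e$ there is a subspace of dimension at least $csN$ whose
unit vectors satisfy $|Hv|\le s$ and $v\cdot W_ev\le-c\sqrt s$. The constants
do not depend on $\delta,\delta'$.}

\pf{Proof} We prove the corresponding statements about $W+uI$ and $W_e$, with
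$u$ and $g$ treated as deterministic parameters. By Lemma 2 it is enough to
take $|u|\le2-a(y_\eta)/2$. Take a net of mesh $1$ in $x$ and of mesh
$N^{-1/2}$ in $e$. It has $e^{O(N\ln N)}$ points, and by (\ref{reg}) passing to
it changes $W$ and $W_e$ by $O(N^{-1/2})$ in norm. The density of the law of
$\phi$ relative to that of $\phi_0$ has $L^2$ norm $e^{O(N)}$. It therefore
suffices to treat $\beta=0$ and a single point of the net, with failure
probability $e^{-cN^{6/5}}$. For (b) we may restrict $(u,g)$ to a fixed finite
grid, and for (c) we may restrict $(u,s)$ to a grid of mesh $1/N$.

For a Lipschitz function $w$, the statistic $N^{-1}{\rm Tr}\,w(W)$ deviates from
its mean by $t$ with probability at most $2\exp(-cN^2t^2/\|w'\|_\infty^2)$. This
proves (a).

The same concentration applies to $(W+uI)^2+gW_e$, once the square has been made
Lipschitz outside the range allowed by (\ref{reg}). The limiting spectral law is
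the free convolution of the law of $(u+s)^2$, $s\sim\rho_{sc}$, with a
semicircle of variance $g^2$. Its left edge is \cite{free}
\[
-\min_{v>0}\big[v^2+g^2t_u(v)\big],\qquad
t_u(v)=\int\frac{\rho_{sc}(s)\,ds}{(u+s)^2+v^2}.
\]
As a convolution of symmetric unimodal functions, $t_u$ decreases in $|u|$. The
Stieltjes transform of the semicircle then gives
\[
t_u(v)\ge t_2(v)=\frac{{\rm Im}\sqrt{4iv-v^2}-v}{2v}\ge\frac1{\sqrt{2v}}-\frac12 .
\]
The minimum of $v^2+g^2/\sqrt{2v}$ is $\frac54g^{8/5}$. By (\ref{M}) the left
edge for $M$ is thus at most $-\kappa(g)$. A positive fraction of the
eigenvalues lies within $\delta'/2$ of this edge, which proves (b).

The mean spectral distribution function of $W$ is within $O(N^{-1/4})=o(\tau)$
of the semicircular one \cite{Bai}. Apply concentration with
$\|w'\|_\infty=O(1/s)$ and $t=cs$. Except with probability $e^{-cs^4N^2}$,
$W+uI$ has at most $CsN$ eigenvalues in $[-2s,2s]$, and its spectral subspace
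$V$ for $[-s/2,s/2]$ has dimension at least $csN$. Given $W$, the compression
of $W_e$ to $V\cap e^\perp$ is a GOE matrix of some size $n\ge csN$. Except with
probability $e^{-cn^2}$, a quarter of its eigenvalues lie below
$-\frac12\sqrt{n/N}$. This proves (c). \eop

We turn negative curvature into small gradients by the following observation,
which holds for any smooth function in place of $\phi$. Let $\Lambda\ge0$ be
continuous on $[0,\infty)$ and smooth with $\Lambda'>0$ on $(0,\infty)$. If
$\hat x$ minimizes $|x-x_0|^2/N+\Lambda(g(x))$ over $\R^N$ and $g(\hat x)>0$,
then
\begin{equation}
M(\hat x)\ \text{has at most one eigenvalue below}\ -2g/\Lambda'(g).\label{mp}
\end{equation}
Indeed, along a unit vector $v\perp\nabla g$ the second derivative of the
minimized function is $\frac2N[1+\Lambda'(g)\,v\cdot Mv/2g]$, and this must be
nonnegative.

\stm{Lemma 4} {\it For all $\delta,\gamma>0$, with high probability there is a
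point with $g\le\delta$ and $q\le1+L(\eta)+\gamma$.}

\pf{Proof} We may assume $L(\eta)+\gamma<y_\eta$. Let $x_1$ minimize $\phi$ on
the sphere $q=r^2<1$, and put $k(t)=\epsilon(tx_1/r)$. The gradient at $x_1$ is
radial, so $g(x_1)=|k'(r)|$. Near $t=r$ we have $k\ge E-o(1)$ and $|k''|\le C$,
while $k(r)=E(r)+o(1)$. Hence $k'(r)\to E'(r)$. By (\ref{E}), $|E'(r)|\to\eta$
as $r\uparrow1$.

Let $\hat x$ minimize $q+(1+\gamma')L(g)$. Comparison with $x_1$ gives
$q(\hat x)\le1+L(\eta)+\gamma$, if $\gamma'$ is small and $r$ is close to $1$.
In particular $\hat x\in\cal B$. If $g(\hat x)>\delta$, then by (\ref{mp}) at
most one eigenvalue of $M$ lies below $-\kappa(g)/(1+\gamma')$. This
contradicts Lemma 3(b) with $\delta'=\gamma'\kappa(\delta)/(1+\gamma')$. \eop

It remains to pass from a small gradient to a zero. Newton's method does not do
this, because zero lies inside the spectrum of the Hessian.

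\stm{Proposition 5} {\it For every $\gamma>0$, with high probability $\phi$ has
a critical point with $q\le1+L(\eta)+\gamma$.}

\pf{Proof} Assume again that $L(\eta)+\gamma<y_\eta$. There are five steps.

{\it (i) Improving a small gradient.} Let $\psi$ be any smooth function such
that $(\phi-\psi)/\tau$ obeys (\ref{reg}) on $\cal B$. Write $g_\psi$, $H_\psi$,
$M_\psi$ for the quantities formed from it. With $e$ along $\nabla\psi$ we have
$H_\psi=H+O(\tau)$ and $\sqrt N\partial_eH_\psi=W_e-g_\psi I+O(\tau)$. So
Lemma 3(c) gives the following property.

\smallskip\noindent
(P) The function $\psi$ obeys (\ref{reg}) on $\cal B$. For $x\in\cal B$ and
$s\in[\tau,1]$, $H_\psi$ has at most $CsN$ eigenvalues in $[-s,s]$, and
$M_\psi\le Cs^2-cg_\psi\sqrt s$ on a subspace of dimension at least $csN$.
\smallskip

Taking $s$ to be a small multiple of $g_\psi^{2/3}$ shows that $M_\psi$ has two
eigenvalues below $-cg_\psi^{4/3}$ whenever $C\tau^{3/2}\le g_\psi\le1$. Now
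apply (\ref{mp}) with $\Lambda(g)=C'g^{2/3}$ and $C'$ large. If $g_\psi(x_0)\le1$,
the minimizer $\hat x$ has $g_\psi(\hat x)\le g_\psi(x_0)$, and we obtain
\begin{equation}
|\hat x-x_0|\le C\sqrt N\,g_\psi(x_0)^{1/3},\qquad
g_\psi(\hat x)\le C\tau^{3/2},\label{pol}
\end{equation}
provided that the first bound keeps $\hat x$ in $\cal B$. Take $\psi=\phi$, and
take $x_0$ from Lemma 4 with $\delta$ small. It follows that, with high
probability, $g\le C\tau^{3/2}$ somewhere in the ball ${\cal B}'$ given by
$q\le1+L(\eta)+\gamma/2$.

{\it (ii) Setting aside some randomness.} Write
$\phi_0=\sqrt{1-\tau^2}\,\phi_1+\tau\phi_2$, with $\phi_1,\phi_2$ independent
copies of $\phi_0$. Let $m$ minimize $|\nabla(\phi-\tau\phi_2)|$ over
${\cal B}'$. It depends only on $\phi_1$. (All such choices are made by
measurable rules.) Expand $\tau\phi_2$ about $m$ as in (\ref{fock}), let $Y$ be
the sum of the terms with $n\ge100$, and put $\psi=\phi-Y$. Given $m$, the field
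$Y/\tau$ has smaller covariance than $\phi_0$. By Anderson's inequality it obeys
(\ref{reg}). So with high probability $\psi$ has property (P) and
$g_\psi(m)\le C\tau$.

We condition on $\phi_1$ and on the terms with $n<100$, and assume that these
two properties hold. Only $Y$ is now random. With $\zeta=(x-m)/\sqrt N$, its
covariance is
\[
\tau^2N\,e^{-(|\zeta|^2+|\zeta'|^2)/2}\sum_{n\ge100}(\zeta\cdot\zeta')^n/n! .
\]
Fix $\ell\in(0,\frac12]$ so small that all points within $\sqrt{2\ell N}$ of
${\cal B}'$ have $q<1+L(\eta)+\gamma$. For $|\zeta|^2=t\in[\ell/2,2\ell]$, the
components of $\nabla Y(x)$ orthogonal to $\zeta$ have variance
$\sigma(x)^2=\tau^2e^{-t}\sum_{n\ge100}nt^{n-1}/n!$, which lies between
$c\tau^2$ and $C\tau^2$. The radial component is independent of them. Its
variance is given by the same sum with $(n-t)^2\ge n$ in place of $n$. For two
such points we therefore have
\begin{equation}
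\sigma(x)^2I\le{\rm Cov}\,\nabla Y(x),\qquad
\|{\rm Cov}(\nabla Y(x),\nabla Y(x'))\|\le C\tau^2|\zeta\cdot\zeta'|^{98}.
\label{cov}
\end{equation}

{\it (iii) Many almost orthogonal trial points.} Put $r=N^{-1/30}$, so that
$\tau=r^6$. Starting from $m$, make $N$ random steps of length $\sqrt\ell$. At
the point $x$, the direction is uniform among the unit vectors of the subspace
in (P), with $s=r$, that are orthogonal to $x-m$ and to $\nabla g_\psi^2$. The
walk ends at $|\zeta|^2=\ell$. By Taylor's formula each step increases
$|\nabla\psi|^2$ by at most $Cr^2+CN^{-1/2}$, so $g_\psi\le Cr$ at the end. We
then apply (\ref{pol}). This moves $\zeta$ by $O(r^{1/3})$ and gives a trial
point $\hat x$ with $g_\psi(\hat x)\le Cr^9$.

A uniform unit vector $v$ in a subspace of dimension $d$ satisfies
$\E e^{v\cdot w}\le e^{|w|^2/2d}$. Apply this to each step of one walk,
conditionally on a second, independent walk. It shows that their end points
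satisfy
\begin{equation}
|\zeta\cdot\zeta'|\le r^{1/3}\quad\text{except with probability}\quad
2\exp(-cr^{5/3}N).\label{orth}
\end{equation}

Next we spread each trial point over a small ellipsoid. Let $V_0$ be the
spectral subspace of $H_\psi(\hat x)$ for $[-r^2,r^2]$. Its dimension $k$ is at
most $Cr^2N$. Let $D$ equal $r^2I$ on $V_0$ and $H_\psi(\hat x)$ on
$V_1=V_0^\perp$. With $\sigma=\sigma(\hat x)$, put $x=\hat x+D^{-1}w$, where $w$
is uniform in the ball $|w|\le\sigma\sqrt N$. Since
$\|H_\psi(\hat x)D^{-1}\|\le1$, Taylor's formula gives
\begin{equation}
|x-\hat x|\le Cr^4\sqrt N,\qquad \sigma(x)=\sigma(1+O(r^4)),\qquad
|\nabla\psi(x)|\le(1+Cr^2)\,\sigma\sqrt N.\label{ell}
\end{equation}

{\it (iv) A single trial.} Let $h=N^{-10}$. Let ${\cal E}_x$ be the event
$|\nabla\phi(x)|\le h\sqrt N$, and let $p(x)$ be its probability. The ball of
radius $h\sqrt N$ has volume at least $cN^{-1/2}(2\pi eh^2)^{N/2}$. Bounding the
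density of $\nabla Y(x)$ from below by step (ii) and (\ref{ell}), we get
\begin{equation}
p(x)\ge(h/\sigma)^Ne^{-Cr^2N}.\label{p}
\end{equation}
Let ${\cal G}_x$ be the event that $Y/\tau$ obeys (\ref{reg}) with a large
constant and that $\|H(x)^{-1}\|\le N^3$. We claim that
$\Prob({\cal G}_x\mid{\cal E}_x)\to1$, uniformly in $x$.

To see this, condition on a value of $\nabla Y(x)$ of norm at most
$C\tau\sqrt N$. The mean of $Y/\tau$ then has Cameron--Martin norm $O(\sqrt N)$
and its covariance decreases, so (\ref{reg}) remains overwhelmingly likely. For
the inverse Hessian, let $\zeta_x$ correspond to $x$. For any symmetric matrix
$B$, the function
\[
\tau\sqrt N\,e^{-|\zeta|^2/2}(\zeta\cdot\zeta_x)^{100}\,
(\zeta-\zeta_x)\cdot B(\zeta-\zeta_x)
\]
lies in the Cameron--Martin space of $Y$, with norm at most $C\|B\|_{HS}$. At
$x$ its gradient vanishes, and its Hessian is $\tau N^{-1/2}B$ times a factor
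bounded away from zero. Conditionally on $\nabla Y(x)$, the matrix $H(x)$ is
therefore distributed as $c\tau W$ plus an independent symmetric matrix, with
$W$ a GOE matrix. For every deterministic symmetric $B$ one has
$\Prob(\|(B+W)^{-1}\|\ge tN)\le C/t$ \cite{Weg}. This proves the claim.

Now define
\[
Z(\hat x)=\big\langle\,{\bf 1}({\cal E}_x\cap{\cal G}_x)/p(x)\,\big\rangle_w,
\]
where the brackets denote the average over $w$. By the claim,
$1-o(1)\le\E Z(\hat x)\le1$. We also need a bound on $Z(\hat x)$ itself. When
$Y/\tau$ obeys (\ref{reg}), we have $H(x)=H_\psi(\hat x)+O(r^4)$ on the
ellipsoid. Fix the $V_0$ component of $w$. The map from the $V_1$ component of
$w$ to the $V_1$ component of $\nabla\phi(x)$ then has derivative $I+O(r^2)$ on
a convex set. So the values of the $V_1$ component for which ${\cal E}_x$ holds
form a set of diameter at most $2h\sqrt N(1+Cr^2)$. By the isodiametric
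inequality, the fraction of $w$ for which ${\cal E}_x$ holds is at most
$(h/\sigma)^{N-k}N^ke^{Cr^2N}$. Together with (\ref{p}) this gives, for every
realization,
\begin{equation}
Z(\hat x)\le\exp(Cr^2N\ln N).\label{Zb}
\end{equation}

{\it (v) Some trial succeeds.} Let $Z$ be the average of $Z(\hat x)$ over the
walk. Then $\E Z\to1$, and $\E Z^2$ is the average of $\E Z(\hat x)Z(\hat x')$
over two independent walks. By (\ref{Zb}), the pairs that violate (\ref{orth})
contribute at most $2\exp(Cr^2N\ln N-cr^{5/3}N)$, which tends to zero.

For the other pairs, any points $x,x'$ of the two ellipsoids have
$|\zeta\cdot\zeta'|\le CN^{-1/90}$. By (\ref{cov}), the normalized
cross-covariance of $\nabla Y(x)$ and $\nabla Y(x')$ has norm
$\rho\le CN^{-98/90}$. On vectors of norm $O(\tau\sqrt N)$, their joint density
is at most $e^{CN\rho}=1+o(1)$ times the product of their densities. Hence
$\Prob({\cal E}_x\cap{\cal E}_{x'})\le(1+o(1))\,p(x)p(x')$, and
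$\E Z^2\le1+o(1)$.

It follows that $\Prob(Z>0)\ge(\E Z)^2/\E Z^2\to1$. When $Z>0$ there is a point
with $|\zeta|^2=\ell+o(1)$, $|\nabla\phi|\le N^{-19/2}$ and $\|H^{-1}\|\le N^3$,
near which the third derivatives of $\phi$ are bounded. The Newton--Kantorovich
theorem gives an exact critical point within distance $N^{-6}$ of it. \eop

\pf{Proof of Theorem 2} By Lemmas 2 and 3(a), every point with $q\le1+y$ has
$\alpha=A(-\epsilon)+o(1)\ge A(2-a(y))-o(1)$. Taking $y=y_\eta$ excludes local
minima from $\cal B$. Proposition 5 gives the upper bound on $q(x_*)$, and
taking $y=L(\eta)+\gamma$ with $\gamma\to0$ gives the lower bound on its index.

For $q<1$ we have $\max_uS<0$. This follows from (\ref{S1}) if $\mu\le1$, and
from (\ref{S2}) and $z<1$ otherwise. So $q(x_*)\ge1-o(1)$ by Lemma 1.

Finally let $q=1+y$ with $0\le y\le L(\eta)\le4\eta^{2/5}$. Then
$1-\mu^2\le2(1-\mu)\le2\eta+y$. By (\ref{S1}), the inequality $S\ge0$ forces
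\[
2-u\le2\eta+y+\sqrt{2y(2\eta+y)}\le18\,\eta^{2/5}.
\]
Lemmas 1 and 3(a) now give the upper bound on $\alpha$. The stated asymptotics
follow from $a(L(\eta))=\eta\,(1-O(\eta^{2/5}))$. \eop

We turn to what these results say about the geometric picture. For $Q^*=0$,
Theorem 1 gives $\epsilon(x_*)\to-(q_*^{1/2}+q_*^{-1/2})<-2$ below $T_d$, and
Lemma 2 gives $\epsilon(x_*)>-2$ above it. The energy of the nearest critical
point thus crosses the threshold $\epsilon_c$ of Ref.~\cite{BD} continuously,
and it does so exactly at the mode-coupling temperature. The mean count
(\ref{S1}) taken alone would place $x_*$ at $q=1$ and $\lb=2T_d/T$, in line with
the prediction of Ref.~\cite{CGP}. We do not claim these values. Nor have we
determined the exponent with which the index vanishes; the bounds confine it
between $3/5$ and $3/2$.

For $Q^*>0$, the nearest critical point loses its gap at $T_g$, which lies
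strictly inside the glass phase. In arbitrary units
$T_g=|f'(q_0/2)|/\sqrt{f''(0)}$, with $q_0=|f'(0)|/f''(0)$. It is the
counterpart of the temperature up to which, according to replica calculations,
the states of mixed spherical models can be followed to zero temperature
\cite{SF}. We have not determined the index above $T_g$ in this case. Our
construction uses the sign of the last term in (\ref{M}), which is special to
$Q^*=0$.

Simulations find an index that is linear in the energy \cite{num}, whereas the
flat measure gives the power $3/2$. Bray and Dean offered two possible reasons:
the landscapes of glass formers are not Gaussian, or equilibration biases the
critical points that are found. For $Q^*=0$ the second does not operate. By
Theorem 2 the temperature selects a point on the curve $\alpha=A(-\epsilon)$,
and the curve itself is unchanged.

To summarize, in the high-dimensional Gaussian landscape with a single
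correlation length, the critical point nearest to a typical equilibrium
configuration changes from a saddle of extensive index to a strict minimum
precisely at the mode-coupling temperature. With several correlation lengths
the nearest critical point already becomes marginal at a strictly lower
temperature.

\end{document}
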